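\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pl}{\mathbin{\|}}

\begin{document}
\title{Security in the Gaussian Interference Channel: A Short Proof for Weak and Moderately Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters share a Gaussian interference channel, and each message must be hidden, in the sense of weak secrecy, from the receiver it is not meant for. For weak and moderately weak interference, Babaheidarian, Salimi and Papadimitratos derived secure rates at finite SNR from a chain of nested lattices and compute-and-forward decoding. We prove their theorem with neither tool. Its rate, the smaller of two combination rates minus a leakage term, is attained when the users take turns with Gaussian codebooks and the idle user sends Gaussian noise. A second short argument, using one scalar grid, attains their closed-form estimate of this rate even if the combination rates are not in the order they assume. We remove one misnormalized term from that estimate, because the statement is false with it. We also show that, for fixed channel gains, both rates stay bounded as the power grows.
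\end{abstract}

\section{Introduction}
Liu, Mari\'c, Spasojevi\'c and Yates \cite{liu} gave a random binning bound for the interference channel with confidential messages. They evaluated it for Gaussian codebooks with time sharing and with artificial noise, a technique also known as cooperative jamming \cite{tekin}. Structured signals do better at high SNR: Xie and Ulukus \cite{xie} aligned each message with a jamming signal and reached the optimal $2/3$ sum secure degrees of freedom (s.d.o.f.). Babaheidarian, Salimi and Papadimitratos \cite[Theorem~1]{bsp} used this alignment to obtain secure rates at finite SNR, and later applied the same method to more users \cite{bsp2}.

The proof in \cite{bsp} needs a chain of nine nested lattices, inner and outer codebooks, the compute-and-forward theorems of \cite{oen,ncnc}, the crypto lemma, and an entropy bound for a quantized lattice sum. We know of no simpler published proof. In this work, we observe that the combination rate in that theorem is at most what a user gets by having the channel to itself half of the time at twice the power. The theorem therefore follows from time sharing with Gaussian noise. The coding scheme is that of \cite{liu}, and we include its proof; the comparison is our contribution. We also treat the closed-form rate of \cite{bsp}, after correcting its normalization, without the ordering assumption under which it was derived.

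Section~\ref{sec2} fixes the model and Section~\ref{sec3} states the results. The theorem is proved in Section~\ref{sec4} and its closed-form version in Section~\ref{sec5}. Section~\ref{sec6} sums up.

\section{Problem Statement}\label{sec2}
Throughout, $\ell\in\{1,2\}$, $j=3-\ell$, and logarithms are binary. Over $N$ channel uses, receiver $\ell$ observes
\begin{equation}\label{channel}
\mathbf y_\ell=h_{\ell\ell}\mathbf x_\ell+h_{j\ell}\mathbf x_j+\mathbf z_\ell .
\end{equation}
The gains are known real numbers and the noises are i.i.d.\ $\mathcal N(0,1)$. The messages $W_1,W_2$ are independent, and $W_\ell$ is uniform on $\lceil2^{NR_\ell}\rceil$ values. Transmitter $\ell$ forms $\mathbf x_\ell$ from $W_\ell$ and private randomness, subject to $\|\mathbf x_\ell\|^2\le NP$. Receiver $\ell$ computes an estimate $\hat W_\ell$ from $\mathbf y_\ell$.

\begin{defi}[Achievable secure rates]
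A non-negative pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $N$, some code satisfies, for both $\ell$,
\[
\Pr(\hat W_\ell\ne W_\ell)<\epsilon,\qquad
\tfrac1N H(W_\ell|\mathbf y_j)\ge R_\ell-\epsilon .
\]
\end{defi}

\begin{defi}[Interference regimes]
Let $h_{\ell\ell}^2P>1$. The interference is \emph{weak} if both ratios $\log(h_{j\ell}^2P)/\log(h_{\ell\ell}^2P)$ lie in $[\frac12,\frac23)$, and \emph{moderately weak} if both lie in $[\frac23,1)$.
\end{defi}

We assume only the following consequence of either regime:
\begin{equation}\label{weak}
0<r_\ell\triangleq h_{j\ell}^2/h_{\ell\ell}^2\le1,\qquad \ell=1,2.
\end{equation}

\section{Main Results}\label{sec3}
Fix message powers $S_\ell$ and jamming powers $U_\ell$, written $P_{t\ell}$ and $P_{u\ell}$ in \cite{bsp}, with
\begin{equation}\label{power}
S_\ell+r_\ell U_\ell\le P .
\end{equation}
We take them positive, since otherwise one user has no positive rate bound and the theorem of \cite{bsp} is empty.

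To define the rates, let $t_\ell\sim\mathcal N(0,S_\ell)$ and $u_\ell\sim\mathcal N(0,U_\ell)$ be four independent variables. The aligned inputs of \cite{xie,bsp} and the resulting outputs are
\begin{equation}\label{model}
x_\ell=t_\ell+\frac{h_{j\ell}}{h_{\ell\ell}}u_\ell,\qquad
y_\ell=h_{\ell\ell}t_\ell+h_{j\ell}v_\ell+\tilde z_\ell .
\end{equation}
Here $v_\ell=t_j+u_\ell$ and $\tilde z_\ell=z_\ell+h_{12}h_{21}u_j/h_{jj}$ have variances
\[
T_\ell=S_j+U_\ell,\qquad n_\ell=1+h_{j\ell}^2r_jU_j .
\]
With $\mathbf g=(h_{\ell\ell},h_{j\ell})^T$, the covariance of $(t_\ell,v_\ell)$ given $y_\ell$ is $Q_\ell=(\operatorname{diag}(S_\ell,T_\ell)^{-1}+\mathbf g\mathbf g^T/n_\ell)^{-1}$. Its determinant is
\begin{equation}\label{det}
d_\ell=\frac{S_\ell T_\ell}{\Delta_\ell},\qquad
\Delta_\ell\triangleq1+\frac{h_{\ell\ell}^2S_\ell+h_{j\ell}^2T_\ell}{n_\ell}.
\end{equation}
The effective noise variance \cite[(19)]{bsp} of an integer combination $\mathbf a$, minimized over the receiver's scaling factor, is the mean square error $\mathbf a^TQ_\ell\mathbf a$. Let $\lambda_\ell$ be its minimum over nonzero $\mathbf a\in\mathbb Z^2$. Let $\mu_\ell\ge\lambda_\ell$ be its minimum over integer vectors linearly independent of a first minimizer.

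The optimal combination rates are $\frac12\log(T_\ell/\lambda_\ell)$, for the aligned sum, and $\frac12\log(S_\ell/\mu_\ell)$, for the desired codeword. In \cite[Sec.~IV-C]{bsp} they are assumed to be in descending order, so that the second one is
\begin{equation}\label{comb}
R^{(\ell)}_{comb,2}\triangleq\frac12\log\min\left\{\frac{T_\ell}{\lambda_\ell},\frac{S_\ell}{\mu_\ell}\right\}.
\end{equation}
The following is Theorem~1 of \cite{bsp}. It remains true, of course, for any lower bound on \eqref{comb}.

\begin{theorem}\label{main}
Under \eqref{weak} and \eqref{power}, every non-negative pair with
\begin{equation}\label{rate}
R_\ell<R^{(\ell)}_{comb,2}-\frac12\log\frac{U_j+S_\ell}{U_j},\qquad \ell=1,2,
\end{equation}
is an achievable secure rate pair.
\end{theorem}

The statement in \cite{bsp} also refers to a closed-form estimate of $R^{(\ell)}_{comb,2}$, obtained by subtracting the first combination rate from a bound on the sum of the two. Correctly normalized, it is
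\begin{equation}\label{closed}
\underline R^{(\ell)}\triangleq\frac12\log\Delta_\ell-1-\frac12\log\frac{T_\ell}{\lambda_\ell}.
\end{equation}
If the ordering assumption fails, \eqref{closed} can exceed \eqref{comb}. We therefore prove this reading of the theorem as well.

\begin{theorem}\label{general}
Under \eqref{weak} and \eqref{power}, Theorem~\ref{main} also holds with $\underline R^{(\ell)}$ in place of $R^{(\ell)}_{comb,2}$ for both $\ell$, whatever the order of the combination rates.
\end{theorem}

Unlike the proof in \cite{bsp}, our proofs do not exclude rational gains or require the jamming in $\tilde z_\ell$ to be below the noise level.

\begin{remark}[Normalization]\label{norm}
The expression printed in \cite[(20)]{bsp} is \eqref{closed} plus $\frac12\log(P^2/(S_\ell T_\ell))$. This term arises because the sum bound \cite[(15)]{bsp} measures both rates against $P$, although the codewords have powers $S_\ell$ and $T_\ell$. It cannot be kept. Fix the four powers and gains with $0<r_\ell<1$, and let $P\to\infty$. The interference is eventually moderately weak, and the printed expression gives both users the rate $\log P+O(1)$. This exceeds the capacity $\frac12\log(1+h_{\ell\ell}^2P)$ without interference or secrecy.
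\end{remark}

\begin{corollary}\label{bounded}
The bounds on $R_\ell$ in Theorems~\ref{main} and~\ref{general} are at most $\frac12\log\frac1{r_1r_2}$, for every $P$ and every power allocation.
\end{corollary}

The proof is at the end of Section~\ref{sec5}.

\begin{remark}
For fixed gains these rates thus give zero s.d.o.f., contrary to Corollaries~1 and~2 of \cite{bsp}. The argument there treats the last term of \eqref{rate} as constant in $P$, but then lets the jamming share of the power decay like $1/P$. The optimal value $2/3$ found in \cite{xie} is not affected.
\end{remark}

\section{Achievability Scheme}\label{sec4}
Our only coding tool is Wyner's random binning \cite{wyner}, in the form of \cite[Theorem~2]{liu}. Subsections A--D give its standard proof for our channel and power constraint.

\begin{lemma}\label{binning}
Let the pairs of real random variables $(t_1,x_1)$ and $(t_2,x_2)$ be independent given a random vector $D$, with $\E x_\ell^2\le P$. Let $y_1,y_2$ be the outputs of one use of \eqref{channel}, and put
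\[
I_\ell=I(t_\ell;y_\ell|D),\qquad L_\ell=I(t_\ell;y_j|t_j,D).
\]
Every non-negative pair with $R_\ell<I_\ell-L_\ell$, $\ell=1,2$, is achievable.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let the columns of $A$ be the integer vectors attaining $\lambda_\ell$ and $\mu_\ell$. The symmetric matrix $A^TQ_\ell A$ has diagonal $(\lambda_\ell,\mu_\ell)$, so $\lambda_\ell\mu_\ell\ge(\det A)^2d_\ell\ge d_\ell$. The minimum in \eqref{comb} is at most $\min\{S_\ell,T_\ell\}/\lambda_\ell$ and at most $S_\ell/\mu_\ell$. Multiplying these two bounds and using \eqref{det} and \eqref{weak} gives
\begin{equation}\label{key}
2^{4R^{(\ell)}_{comb,2}}\le\min\left\{1,\frac{S_\ell}{T_\ell}\right\}\Delta_\ell
\le1+\frac{2h_{\ell\ell}^2S_\ell}{n_\ell}.
\end{equation}

Now replace the inputs \eqref{model} by time sharing. Let $D$ be uniform on $\{1,2\}$. When $D=\ell$, user $\ell$ sends $x_\ell=t_\ell\sim\mathcal N(0,2S_\ell)$, while user $j$ sets $t_j=0$ and sends noise $x_j\sim\mathcal N(0,r_jU_j)$. Then $\E x_\ell^2=S_\ell+r_\ell U_\ell/2\le P$, and
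\begin{align*}
I_\ell&=\frac14\log\left(1+\frac{2h_{\ell\ell}^2S_\ell}{n_\ell}\right)\ge R^{(\ell)}_{comb,2},\\
L_\ell&=\frac14\log\left(1+\frac{2h_{\ell j}^2S_\ell}{1+h_{\ell j}^2U_j}\right)
\le\frac12\log\left(1+\frac{S_\ell}{U_j}\right),
\end{align*}
by \eqref{key} and $1+2s\le(1+s)^2$. Apply Lemma~\ref{binning}.
\end{IEEEproof}

\subsection{Codebook construction}
We turn to Lemma~\ref{binning}. By giving $D$ an extra value of small probability on which $t_\ell=x_\ell=0$, we may assume $\E x_\ell^2<P$. Take any $\eta>0$ with $R_\ell+L_\ell\le I_\ell-\eta$ for both $\ell$, and draw a public sequence $\mathbf D$ of $N$ i.i.d.\ copies of $D$. For each message $w$ of user $\ell$, draw a bin of $\lceil2^{N(L_\ell-\eta)}\rceil$ codewords $\mathbf t_\ell(w,k)$. Given $\mathbf D$, all symbols are independent, with law $p(t_\ell|D)$. Let $\mathcal C$ denote $\mathbf D$ together with both codebooks.

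\subsection{Encoding}
Transmitter $\ell$ picks a uniform index $K_\ell$ and generates $\mathbf x_\ell$ from $\mathbf t_\ell=\mathbf t_\ell(W_\ell,K_\ell)$, symbol by symbol, according to $p(x_\ell|t_\ell,D)$. Averaged over $\mathcal C$, the $N$ channel uses are i.i.d.\ with the joint law in the lemma. In particular, $\Pr(\|\mathbf x_\ell\|^2>NP)\to0$. We remove this event at the end.

\subsection{Decoding}
Receiver $\ell$ looks for the unique codeword $\mathbf t$ with
\[
p(\mathbf y_\ell|\mathbf t,\mathbf D)/p(\mathbf y_\ell|\mathbf D)>2^{N(I_\ell-\eta/2)}.
\]
The transmitted codeword passes with probability tending to one, by the law of large numbers. Any other codeword is independent of $\mathbf y_\ell$ given $\mathbf D$, so its ratio has mean one and it passes with probability at most $2^{-N(I_\ell-\eta/2)}$. There are $O(2^{N(I_\ell-\eta)})$ codewords, so the error probability vanishes.

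The same test, with ratio $p(\mathbf y_j|\mathbf t,\mathbf t_j,\mathbf D)/p(\mathbf y_j|\mathbf t_j,\mathbf D)$ and with $L_\ell$ for $I_\ell$, finds $K_\ell$ within a known bin. (A bin of size one needs no test.) By Fano's inequality,
\begin{equation}\label{fano}
H(K_\ell|W_\ell,\mathbf y_j,\mathbf t_j,\mathcal C)=o(N).
\end{equation}

\subsection{Analysis of Security}
Given $(\mathbf t_1,\mathbf t_2,\mathbf D)$, the output $\mathbf y_j$ is independent of $(W_\ell,K_\ell,\mathcal C)$. Hence
\[
I(W_\ell,K_\ell;\mathbf y_j|\mathbf t_j,\mathcal C)\le I(\mathbf t_\ell;\mathbf y_j|\mathbf t_j,\mathbf D)=NL_\ell .
\]
Since $W_\ell$, $K_\ell$ and $(\mathbf t_j,\mathcal C)$ are independent, the chain rule and \eqref{fano} give
\begin{align*}
I(W_\ell;\mathbf y_j|\mathcal C)&\le I(W_\ell;\mathbf y_j|\mathbf t_j,\mathcal C)\\
&\le NL_\ell-H(K_\ell)+o(N)\le N\eta+o(N).
\end{align*}
For large $N$ we can thus fix $\mathcal C$ so that the error probabilities, the probabilities of excess power and the leakages $I(W_\ell;\mathbf y_j)/N$ of both users add up to at most $3\eta$.

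Finally, let an encoder send zero whenever its output would violate the power constraint. The new outputs $\mathbf y'_1,\mathbf y'_2$ equal the old ones outside an event of probability at most $3\eta$. The error probabilities grow by at most $3\eta$, and conditioning on the indicator of that event gives
\[
H(W_\ell|\mathbf y_j)\le1+3\eta H(W_\ell)+H(W_\ell|\mathbf y'_j).
\]
As $\eta$ is arbitrarily small, Lemma~\ref{binning} follows, and the proof of Theorem~\ref{main} is complete.

\section{The General Case: Combination Rates in Either Order}\label{sec5}
To prove Theorem~\ref{general}, we apply Lemma~\ref{binning} to the Gaussian inputs \eqref{model}, letting $D$ reveal $t_1$ and $u_2$ modulo a number $\delta$. Conditioning a Gaussian on its residue is the dithered shaping of \cite{cdl}. Pairing a discrete input with a Gaussian one follows \cite{dytso}, and the entropy bound \eqref{upper} goes back to \cite{massey,ow}.

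Write $p\pl q=(1/p+1/q)^{-1}$, which is increasing and subadditive in each argument. Put
\begin{align*}
m_\ell&=\Var(t_\ell|v_j)=S_\ell\pl U_j,\qquad \nu_\ell=4d_\ell/\lambda_\ell,\\
c_\ell&=\Var(t_\ell|y_\ell,v_\ell)=S_\ell\pl\frac{n_\ell}{h_{\ell\ell}^2}=\frac{d_\ell}{\Var(v_\ell|y_\ell)}.
\end{align*}
The bound in Theorem~\ref{general} reads $R_\ell<\frac12\log(m_\ell/\nu_\ell)$. We may therefore assume $m_\ell>\nu_\ell$ for both $\ell$ and, by symmetry, $\nu_1\ge\nu_2$.

\subsection{Variances}
Hermite's inequality \cite[Ch.~II]{cassels} says that a positive definite binary quadratic form of determinant $d$ is at most $\sqrt{4d/3}$ at some nonzero integer vector. It gives $d_\ell\le\nu_\ell^2/12$. Also, $\lambda_\ell$ is at most each diagonal entry of $Q_\ell$, so $c_\ell\le\nu_\ell/4$ and
\begin{equation}\label{jam}
S_1\pl(r_1U_1)\le T_2\pl\frac{n_2}{h_{12}^2}=\frac{d_2}{\Var(t_2|y_2)}\le\frac{\nu_2}4 .
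\end{equation}
The two middle expressions both equal $\Var(v_2|y_2,t_2)$.

By \eqref{weak}, $\Var(v_\ell|y_\ell)\ge S_\ell\pl T_\ell$. Since $S_\ell>\nu_\ell$ and $T_\ell\ge4m_j>4\nu_j$, we get
\[
c_\ell\le\frac{\nu_\ell^2}{12}\left(\frac1{\nu_\ell}+\frac1{4\nu_j}\right)\le\frac{\nu_\ell}8
\quad\text{if }\nu_\ell\le2\nu_j .
\]
If $\nu_1>2\nu_2$ we use $c_1\le\nu_1/4$ instead. In both cases
\begin{equation}\label{cs}
c_1\le\nu_1-\tfrac78\nu_2,\qquad c_2\le\tfrac18\nu_2 .
\end{equation}

Now lower the variance of $t_2$ to $S_2'=\min\{S_2,U_1\}$. In the rest of the proof, random variables and primed quantities refer to this allocation. We have $m_2'\ge m_2/2$, $c_2'\le c_2$ and $d_2'\le d_2$. Set $\tau=3\nu_2/8$. Then \eqref{jam} and \eqref{cs} give
\begin{align}
\Var(t_1|y_1)&\le S_1\pl\left(n_1/h_{11}^2+2r_1U_1\right)\nonumber\\
&\le c_1+\nu_2/2\le\nu_1-\tau,\label{one}\\
c_2'+d_2'/\tau&\le\left(\tfrac18+\tfrac29\right)\nu_2<\frac{\nu_2}{2\kappa},\label{two}
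\end{align}
where $\kappa=\pi e/6<36/25$.

\subsection{Rates}
Let $\delta=\sqrt{12\tau}$ and $D=(t_1\bmod\delta,\ u_2\bmod\delta)$. Each coordinate of $D$ involves only one transmitter, so Lemma~\ref{binning} applies.

Let $(G,y)$ be $(t_1,y_1)$ or $(v_2,y_2)$. Given $D$, the variable $G$ lies in a known coset of $\delta\mathbb Z$. Take an independent $\Theta$ uniform on $[-\delta/2,\delta/2)$, whose variance is $\tau$. Then
\begin{align}
H(G|y,D)&=h(G+\Theta|y,D)-\log\delta\nonumber\\
&\le h(G-\E[G|y]+\Theta)-\log\delta\nonumber\\
&\le\frac12\log\frac{\kappa(\Var(G|y)+\tau)}{\tau},\label{upper}
\end{align}
because a Gaussian maximizes entropy for a given variance.

\emph{User 1.} Given $v_2=t_1+u_2$, the residue $t_1\bmod\delta$ determines $D$, and it lies in an interval of length $\delta$. Thus
\[
H(t_1|v_2,D)=h(t_1|v_2)-h(t_1\bmod\delta\,|v_2)\ge\frac12\log\frac{\kappa m_1}\tau .
\]
The pair $(t_2,\tilde z_2)$ is independent of $(t_1,u_2)$, so $L_1\le I(t_1;v_2|D)$. By \eqref{upper} and \eqref{one},
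\[
I_1-L_1\ge H(t_1|v_2,D)-H(t_1|y_1,D)\ge\frac12\log\frac{m_1}{\nu_1}.
\]

\emph{User 2.} The same independence gives $I(t_2;y_2,v_2|D)=\frac12\log(S_2'/c_2')$. By \eqref{upper} and $c_2'\Var(v_2|y_2)=d_2'$,
\begin{align*}
I_2&\ge I(t_2;y_2,v_2|D)-H(v_2|y_2,D)\\
&\ge\frac12\log\frac{S_2'}{\kappa(c_2'+d_2'/\tau)} .
\end{align*}
As $(t_1,\tilde z_1,D)$ is independent of $(t_2,u_1)$, we have $L_2\le I(t_2;v_1)=\frac12\log(S_2'/m_2')$. By \eqref{two},
\[
I_2-L_2\ge\frac12\log\frac{2m_2'}{\nu_2}\ge\frac12\log\frac{m_2}{\nu_2}.
\]
This proves Theorem~\ref{general}.

\begin{IEEEproof}[Proof of Corollary~\ref{bounded}]
Return to the original allocation. One of the vectors attaining $\lambda_\ell$ and $\mu_\ell$ has a first entry $a_1\ne0$, so $\mu_\ell\ge a_1^2\Var(t_\ell|y_\ell,v_\ell)\ge c_\ell$. Also $\nu_\ell\ge4c_\ell$ always holds. Hence \eqref{comb} and \eqref{closed} are both at most $\frac12\log(S_\ell/c_\ell)$. Since $n_\ell\ge h_{\ell\ell}^2r_1r_2U_j$,
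\[
\frac{S_\ell}{c_\ell}=1+\frac{h_{\ell\ell}^2S_\ell}{n_\ell}\le\frac1{r_1r_2}\cdot\frac{U_j+S_\ell}{U_j}.
\]
The last factor cancels the leakage term in \eqref{rate}.
\end{IEEEproof}

\section{Conclusion}\label{sec6}
When neither receiver's cross gain exceeds its direct gain in magnitude, the secure rates of \cite{bsp}, defined by the smaller combination rate, follow from a $2\times2$ determinant and time sharing with Gaussian noise. Their correctly normalized closed form is achievable for every power allocation with one scalar grid. Neither proof uses nested lattices or the decoding of integer combinations.

\begin{thebibliography}{99}
\bibitem{liu} R.~Liu, I.~Mari\'c, P.~Spasojevi\'c, and R.~D. Yates, ``Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2493--2507, 2008.
\bibitem{tekin} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2735--2751, 2008.
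\bibitem{xie} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3359--3378, 2014.
\bibitem{bsp} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Security in the Gaussian interference channel: Weak and moderately weak interference regimes,'' in \emph{Proc. IEEE ISIT}, 2016. Equation numbers refer to arXiv:1604.07386.
\bibitem{bsp2} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Towards scalable security in interference channels with arbitrary number of users,'' arXiv:2004.06588, 2020.
\bibitem{oen} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3450--3482, 2014.
\bibitem{ncnc} B.~Nazer, V.~Cadambe, V.~Ntranos, and G.~Caire, ``Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations,'' arXiv:1504.01690, 2015. Conference version: ``Asymmetric compute-and-forward,'' Allerton, 2013.
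\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.
\bibitem{cdl} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688, 2017.
\bibitem{dytso} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``On discrete alphabets for the two-user Gaussian interference channel with one receiver lacking knowledge of the interfering codebook,'' arXiv:1401.5536, 2014.
\bibitem{massey} J.~L. Massey, ``On the entropy of integer-valued random variables,'' in \emph{Proc. Beijing Int. Workshop Inf. Theory}, 1988.
\bibitem{ow} L.~H. Ozarow and A.~D. Wyner, ``On the capacity of the Gaussian channel with a finite number of input levels,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, pp.~1426--1428, 1990.
\bibitem{cassels} J.~W.~S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
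\end{thebibliography}
\end{document}
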